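\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newcommand{\ii}{\mathcal{I}}
\newcommand{\by}{\mathbf{Y}}
\newcommand{\bw}{\mathbf{W}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title{Synchronous inversion of positive convolution polynomials:\\
a dichotomy, and sharp thresholds for roots of every order,\\
under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
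We study the approximation in $\ii$-divergence of a probability vector $(y_0,\dots,y_n)$ by the initial segment of $f(x)=\sum_{d\ge1}f_dx^{*d}$. Here $x$ is a nonnegative signal and $f$ is a fixed polynomial whose coefficients are nonnegative and sum to one. A branching multiplicative algorithm comes within any fixed $\eps$ of the global infimum in time $n^{O(\log n)}$. For data that admit a sufficiently good fit we prove a dichotomy. If $f$ has a linear term, a randomized version needs only $O(n\log n)$ operations. If it has none, time $n^{(\log n)^{1-o(1)}}$ is necessary in the worst case for small $\eps$, assuming the Exponential Time Hypothesis. Under that hypothesis we find the exact limit of polynomial time for $f(x)=x^{*d}$, for every $d\geq 2$: a closed formula gives divergence at most $(d-1)\log\frac{d}{d-1}$, and no smaller constant can be guaranteed, however small the constant promised for the optimum. The same gap holds unconditionally for sum-of-squares relaxations of degree $(\log n)^{1-o(1)}$.

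\medskip\noindent
\textsl{AMS subject classification:} 93B30, 94A17, 68Q17
\end{abstract}

\section{Introduction}

This paper is about inverting systems that convolve a nonnegative input with itself. In the synchronous deautoconvolution problem of Finesso and Spreij \cite{fs}, one observes $y_0,\dots,y_n$ and seeks $x_0,\dots,x_n\geq0$ minimizing the $\ii$-divergence between $y$ and the first $n+1$ values of $x*x$. We treat all systems $f(x)=\sum_{d\geq1}f_dx^{*d}$ given by a polynomial with nonnegative coefficients. For a probability vector $x$ and $f(1)=1$, the output is the law of a sum of a random number of independent terms with law $x$. The problem therefore includes convolution roots of any order, and the decompounding of random sums \cite{bp} with a bounded number of terms. Exact data with $y_0>0$ are inverted by a triangular recursion. The question is what can be computed when the fit is good but not exact.

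For autoconvolution, alternating minimization in the sense of Csisz\'ar and Tusn\'ady \cite{ct} and related iterations have been developed in \cite{cl,fshalf,fs}. The asymptotic results of \cite{fshalf,fs} concern Kuhn-Tucker points. The experiments in \cite{fs} show a strong dependence on the starting point, and no bound on the excess over the optimal divergence is given. Bausch and Cubitt \cite{bc} show that exact divisibility of a finite distribution is decidable in polynomial time. They also treat a tolerance in the supremum norm, which does not control the divergence uniformly in $n$. Recognizing the sets of the form $A+A$ is NP-complete \cite{afsw}, and best approximations of the uniform law by convolutions are studied in \cite{mm}. We know of no published global approximation scheme for the problem of \cite{fs}, and of no lower bound at constant accuracy.

We normalize $y$ to total mass one and prove the following. The polynomial $f$ and all accuracies are fixed as $n$ grows.
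\begin{enumerate}
\item For all $f$ and all data, the global infimum can be approached within $\eps$ in time $n^{O(\log n)}$ (Theorem~\ref{thm:scheme}).
\item If $f_1>0$, or if $y_0$ is bounded below by a positive constant, data with a sufficiently small infimum can be fitted within $\eps$ by a randomized algorithm in $O(n\log n)$ operations (Theorem~\ref{thm:linear}). If $f_1=0$ and $y_0$ is unrestricted, the same task requires time $n^{(\log n)^{1-o(1)}}$ for small $\eps$, under the Exponential Time Hypothesis, ETH (Theorem~\ref{thm:eth}).
\item For $f(x)=x^{*d}$, $d\geq2$, a pulse at the origin plus a multiple of the data has divergence at most
\[
\tau_d=(d-1)\log\frac{d}{d-1}.
\]
Under ETH, guaranteeing $\tau_d-\delta$ requires time $n^{(\log n)^{1-o(1)}}$, even when the infimum is at most $\delta$ (Theorem~\ref{thm:eth}). For sum-of-squares relaxations the corresponding statement needs no hypothesis (Theorem~\ref{thm:sos}).
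\end{enumerate}
The constants $\tau_d$ increase from $\log2$ to $1$. Thus, under ETH, for a root of any order no polynomial-time method has a better worst-case guarantee than a closed formula. Any fixed improvement on that formula costs essentially as much as global optimization to any fixed accuracy.

Several ideas come from elsewhere. The analysis of the algorithm is the entropy argument for multiplicative weights \cite{ahk}, used as in proofs of dense model theorems \cite{ttv}. Quasi-polynomial enumeration for bilinear problems appears in \cite{aim,bh}. The lower bound groups clauses into blocks of square-root size, as in the birthday repetition of Aaronson, Impagliazzo and Moshkovitz \cite{aim}, and amplifies the gap by the information-theoretic method of parallel repetition \cite{raz,brrrs}. Truth values are encoded in the signs of a spectral square root, as is done for matrices in \cite{bc}. Messages whose sum reveals only the outcome of a test are the theme of additive randomized encodings \cite{hikr}.

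Section~\ref{sec:problem} states the problem. In Section~\ref{sec:lift} we use the lifting of \cite{fs} to show that signals of bounded mass are nearly optimal. Section~\ref{sec:algo} contains the algorithm and Section~\ref{sec:hard} the lower bounds. The encoding of formulas on which these rest is given in the appendix.

\section{Problem statement and preliminaries}\label{sec:problem}

Signals are vectors indexed by $0,\dots,n$, with $n\geq2$, and their convolutions are truncated to this range. We write $|v|=\sum_i|v_i|$ and denote the unit pulse at the origin by $e_0=x^{*0}$. Fix a polynomial
\[
f(z)=\sum_{d=d_0}^{d_1}f_dz^d,\qquad d_0\geq1,\quad f_{d_0}>0,\quad f(1)=1,
\]
with nonnegative rational coefficients, and put $f(x)=\sum_df_dx^{*d}$ for a signal $x$. The $\ii$-divergence of two nonnegative arrays is $\ii(u\|v)=\sum_i(u_i\log\frac{u_i}{v_i}-u_i+v_i)$.

\begin{problem}\label{problem}
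Given $y\in\rr_+^{n+1}$ with $|y|=1$, minimize $\ii(x):=\ii(y\|f(x))$ over $x\in\rr^{n+1}_+$. The infimum is denoted by $\ii^\star$.
\end{problem}

The two normalizations can always be achieved by rescaling $x$, $y$ and $f$. For $f(z)=z^d$ they only mean that divergences are measured relative to the mass of the data. Data are rational, and running times are stated up to a factor polynomial in their bit length.

We use the standard properties of the divergence, for which see \cite{cs}: joint convexity and hence subadditivity, the chain rule, data processing and Pinsker's inequality. Directly from the definition,
\begin{align}
\ii(y\|v')&\leq\ii(y\|v)+|v'-v|\qquad\text{if }v'\geq v,\label{eq:mono}\\
\ii(y\|v)&=\ii\big(y\,\big\|\,v/|v|\big)+|v|-1-\log|v|.\label{eq:scale}
\end{align}
By \eqref{eq:scale}, a bound on $\ii(y\|v)$ gives a bound on $|v|$, and $|y-v|$ is small when $\ii(y\|v)$ is small. Both statements are uniform in $n$. For nonnegative signals $x,z,v$, expanding the powers gives
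\begin{align}
f(x+v)&\geq f(x)+f'(x_0)\,v,\label{eq:floor}\\
f(z)-f(x)&=(z-x)*G(z,x),\qquad G(z,x):=\sum_df_d\sum_{i=0}^{d-1}z^{*i}*x^{*(d-1-i)}.\label{eq:G}
\end{align}
If $|x|,|z|\leq R$, then $|G(z,x)|\leq f'(R)$ and so
\begin{equation}\label{eq:lip}
|f(z)-f(x)|\leq f'(R)\,|z-x|.
\end{equation}

\begin{proposition}\label{prop:formula}
One always has $\ii^\star\leq\log(2/f'(\frac12))$. If $f(z)=z^d$, $d\geq2$, the signal
\[
x^\circ=\Big(1-\frac1d\Big)e_0+\frac1d\,y
\]
satisfies $\ii(x^\circ)\leq\tau_d$.
\end{proposition}

\begin{proof}
For $x=ae_0+(1-a)y$ with $0<a<1$ we have $|f(x)|\leq1$, and $f(x)\geq(1-a)f'(a)y$ by \eqref{eq:floor}. Hence $\ii(x)\leq-\log((1-a)f'(a))$. Take $a=\frac12$ and $a=1-\frac1d$.
\end{proof}

\begin{example}\label{ex:unbounded}
Let $f(z)=z^2$ and let $y$ vanish on $[0,n/2]$. Then $x=ae_0+y/(2a)$ has $\ii(x)=a^2$, while $|x|\to\infty$ as $a\to0$. Because of the truncation, the sublevel sets of $\ii$ can be unbounded. The case $n=1$ appears in \cite{fs}.
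\end{example}

\section{Lifting}\label{sec:lift}

In spite of Example~\ref{ex:unbounded}, the mass needed for a given accuracy depends neither on the length nor on the data.

\begin{proposition}\label{prop:mass}
For every $\eps>0$ there is $R=R(f,\eps)$ such that, for all $n$ and $y$, some $z\geq0$ satisfies $|z|\leq R$ and $\ii(z)\leq\ii^\star+\eps$.
\end{proposition}

The proof uses the analogues of the lifted matrices of \cite{fs}. Let $\ii(x)<\infty$ and $\rho_k=y_k/f(x)_k$, with $0/0=0$. On tuples $\mathbf i=(i_1,\dots,i_d)$ with $d_0\leq d\leq d_1$ and sum $k\leq n$, define
\[
\bw_{\mathbf i}=f_d\,x_{i_1}\cdots x_{i_d},\qquad \by_{\mathbf i}=\rho_k\bw_{\mathbf i}.
\]
Summing over the tuples with sum $k$ gives $f(x)_k$ and $y_k$ respectively, and $\ii(\by\|\bw)=\ii(x)$.

Let $F(j)=\sum_{i\leq j}x_i$. For the integers $\ell$ with $2^{-\ell}\leq F(n)$, let $t_\ell$ be the least $j$ with $F(j)\geq2^{-\ell}$. Call a tuple \emph{$\ell$-critical} if it has an entry smaller than $t_\ell$ and its sum is at most $n-t_\ell$. Let $\alpha_\ell$ be the $\by$-mass of the $\ell$-critical tuples.

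\begin{lemma}\label{lem:critical}
One has $\sum_\ell\alpha_\ell\leq2\,\ii(x)+C|f(x)|$, where $C$ depends only on $d_1$.
\end{lemma}

\begin{proof}
Let $N(\mathbf i)$ be the number of $\ell$ for which $\mathbf i$ is critical. If $i$ is the smallest entry and $k$ the sum, each such $\ell$ satisfies $F(i)<2^{-\ell}\leq F(n-k)$. So $N(\mathbf i)>r$ implies $F(i)<2^{-r}F(n-k)$.

Fix all entries of a tuple but one, and let $k'$ be their sum. The remaining entry $i$ ranges over $[0,n-k']$, which has $x$-mass $F(n-k')$. The values with $F(i)<2^{-r}F(n-k')$ carry at most a fraction $2^{-r}$ of this mass. Since $F(n-k)\leq F(n-k')$, the set $\{N>r\}$ has $\bw$-mass at most $d_12^{-r}|f(x)|$. As $\exp(\frac12)<2$, it follows that $2\sum\bw\exp(N/2)\leq C|f(x)|$. Now sum the elementary inequality
\[
\by_{\mathbf i}\,N(\mathbf i)/2\leq\ii(\by_{\mathbf i}\|\bw_{\mathbf i})+\bw_{\mathbf i}\exp(N(\mathbf i)/2)
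\]
over all tuples.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
Let $\eps\leq\frac12$, and let $C$ denote constants that depend only on $f$. Choose $x$ with $\ii(x)\leq\ii^\star+\eps$. If $F(\lceil n/2\rceil)<\eps$, add $\eps$ to the entry of $x$ at $\lceil n/2\rceil$. Only tuples with all entries in $[0,\lceil n/2\rceil]$ are affected, so by \eqref{eq:mono} this costs at most $f(2\eps)\leq2\eps$. Using Proposition~\ref{prop:formula} and \eqref{eq:scale}, we may thus assume
\[
F(\lceil n/2\rceil)\geq\eps,\qquad \ii(x)\leq\ii^\star+3\eps\leq C,\qquad |f(x)|\leq C.
\]
Since the harmonic series diverges, Lemma~\ref{lem:critical} gives an $\ell\geq\log_2(1/\eps)$, bounded in terms of $f$ and $\eps$, with $\ell\alpha_\ell\leq\eps$. Put $t=t_\ell$, so that $t\leq\lceil n/2\rceil$.

Let $u$ be the restriction of $x$ to $[t,n-(d_0-1)t]$. From $f_{d_0}F(t)^{d_0-1}|u|\leq|f(x)|$ we get $|u|\leq2^{C\ell}$. The tuples with all entries at least $t$ contribute exactly $f(u)$ to $f(x)$. Hence
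\[
f(x)=f(u)+h+h',
\]
where $h'$ is the contribution of the $\ell$-critical tuples and $h\geq0$ is supported on $(n-t,n]$. In particular $u*h=h*h=0$.

We reproduce $h$ with a small pulse. Put
\[
a=\frac{2^{-\ell}}{f'(|u|+1)},\qquad z'=u+ae_0+\frac{h}{f'(a)},\qquad \sigma=\frac{2^{-\ell}}{f'(|z'|+1)},\qquad z=z'+\sigma y,
\]
and $\beta=\sigma f'(a)\leq1$. Both $|z|$ and $1/\beta$ are at most $2^{C\ell}$. Because $u*h=h*h=0$, we have $f(z')=f(u+ae_0)+h$. By \eqref{eq:floor} and \eqref{eq:lip},
\[
f(z)\geq f(u)+h+\beta y,\qquad |f(z)|\leq|f(u)+h|+2\eps.
\]
Let $y'_k=\rho_kh'_k$, so that $y'\leq y$ and $|y'|=\alpha_\ell$. By \eqref{eq:mono} and subadditivity,
\[
\ii(z)\leq\ii(y-y'\|f(u)+h)+\ii(y'\|\beta y')+2\eps.
\]
The first term equals $\sum_k(f(u)+h)_k(\rho_k\log\rho_k-\rho_k+1)$, which is at most $\ii(x)$. The second is at most $\alpha_\ell\log(1/\beta)\leq C\eps$. Rescaling $\eps$ completes the proof.
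\end{proof}

\section{The algorithm}\label{sec:algo}

The partial derivative of $\ii$ in $x_j$ is minus a weighted sum, over shifts $l$, of the residuals $\rho_{l+j}-1$. The iteration of \cite{fs} is driven by this sum, which can vanish far from the optimum. We shall see that the individual shifts cannot all be uninformative there. The algorithm therefore tries them one at a time.

\begin{algorithm}\label{algo}
The parameters are rationals $R\geq1$ and $0<\eps\leq\frac12$, a depth $T$, and a probability vector $p^0$ on $\{0,\dots,n+1\}$. The last coordinate holds unused mass. Put
\[
\sigma=\frac{\eps}{2f'(R+2)},\qquad\beta=\sigma f'(\sigma),\qquad\theta=\frac{\eps}{2Rf'(R)},\qquad\lambda=\frac{\beta^2\theta}{2}.
\]
Grow a tree with root $p^0$ by the following steps at each node $p^t$ of depth $t$.
\begin{enumerate}
\item Put $x^t=R(p^t_0,\dots,p^t_n)$ and record the candidate $\bar x^t=x^t+\sigma(e_0+y)$.
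\item For $k\leq n$ put $\rho^t_k=y_k/(f(x^t)+\beta y)_k$, with $0/0=0$. For $k>n$ put $\rho^t_k=1$.
\item If $t<T$, create for each shift $l\in\{0,\dots,n\}$ the child
\[
p^{t+1}_j\propto p^t_j\big(1+\lambda(\rho^t_{l+j}-1)\big),\qquad j=0,\dots,n+1.
\]
\end{enumerate}
Return a candidate whose divergence is within $\eps$ of the smallest one.
\end{algorithm}

Note that $\beta\leq\eps$, $0\leq\rho^t_k\leq1/\beta$ and $\lambda/\beta\leq\frac12$. Let $\Psi(x)=\ii(y\|f(x)+\beta y)$.

\begin{proposition}\label{prop:algo}
Let $z\geq0$ with $|z|\leq R$, put $p^\star=(z/R,\,1-|z|/R)$, and assume $\ii(p^\star\|p^0)<\infty$.
\begin{enumerate}
\item[(i)] At every node, $\ii(\bar x^t)\leq\Psi(x^t)+\eps$.
\item[(ii)] If $\Psi(x^t)>\Psi(z)+\eps$, the shifts for which
\begin{equation}\label{eq:gain}
\ii(p^\star\|p^{t+1})\leq\ii(p^\star\|p^t)-\beta^2\theta^2/4
\end{equation}
have mass at least $\beta\eps/(2R)$ under $G(z,x^t)$.
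\item[(iii)] If $T>4\,\ii(p^\star\|p^0)/(\beta\theta)^2$, the output has divergence at most $\Psi(z)+3\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $f(\bar x^t)\geq f(x^t)+\beta y$ by \eqref{eq:floor}, and $|f(\bar x^t)-f(x^t)|\leq\eps$ by \eqref{eq:lip}. Apply \eqref{eq:mono}.

(ii) Put $G=G(z,x^t)$ and $\Delta_l=\sum_j(\rho^t_{l+j}-1)(p^\star_j-p^t_j)$, so that $\Delta_l\leq1/\beta$. Convexity of the divergence in its second argument and \eqref{eq:G} give
\[
\eps<\Psi(x^t)-\Psi(z)\leq\sum_{k=0}^n(\rho^t_k-1)\big(f(z)-f(x^t)\big)_k=R\sum_{l=0}^nG_l\Delta_l.
\]
The shifts with $\Delta_l<\theta$ contribute at most $Rf'(R)\theta=\eps/2$. The others therefore have $G$-mass at least $\beta\eps/(2R)$. For each of them, the bounds $u-u^2\leq\log(1+u)\leq u$, valid for $|u|\leq\frac12$, give
\[
\ii(p^\star\|p^t)-\ii(p^\star\|p^{t+1})\geq\lambda\Delta_l-\lambda^2/\beta^2\geq\beta^2\theta^2/4.
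\]

(iii) Divergences are nonnegative, so \eqref{eq:gain} cannot hold $T$ times in succession. By (ii), some node has $\Psi(x^t)\leq\Psi(z)+\eps$. Now use (i).
\end{proof}

The tree has $n^{O(T)}$ nodes. In exact rational arithmetic each step multiplies bit lengths by at most $n^{O(1)}$, so the running time is $n^{O(T)}$ as well.

\begin{theorem}\label{thm:scheme}
For every $f$ and $\eps>0$ there are a constant $C$ and a deterministic algorithm that, for all data $y$, finds $x\geq0$ with $\ii(x)\leq\ii^\star+\eps$ in time $n^{C\log n}$.
\end{theorem}

\begin{proof}
Take $R$ and $z$ from Proposition~\ref{prop:mass}, and let $p^0$ be uniform. Then $\ii(p^\star\|p^0)\leq\log(n+2)$, and $\Psi(z)\leq\ii(z)+\beta\leq\ii^\star+2\eps$ by \eqref{eq:mono}. Apply Proposition~\ref{prop:algo}(iii) with $T=O(\log n)$ and rescale $\eps$.
\end{proof}

If the system responds linearly to some extent, the data themselves are a good starting point, and bounded depth suffices.

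\begin{theorem}\label{thm:linear}
For every $f$ and $\eps,\gamma\in(0,1]$ there are $\eta>0$ and $C$ with the following property. If $\max(f_1,y_0)\geq\gamma$ and $\ii^\star\leq\eta$, then $x\geq0$ with $\ii(x)\leq\eps$ can be found deterministically in time $n^C$. It can also be found, with probability at least $\frac23$, in $Cn\log n$ arithmetic operations, counting a logarithm as one operation.
\end{theorem}

\begin{proof}
Take $z'$ with $\ii(z')\leq2\eta$. Then $|f(z')-y|\leq\eta'$, where $\eta'\to0$ as $\eta\to0$. Assume $\eta'\leq\gamma/2$. We have
\[
f(z')\geq\Big(\sum_df_d(z'_0)^{d-1}\Big)z'\geq\frac\gamma2\,z',
\]
because the factor in parentheses is at least $f_1$ and at least $\min(1,f(z'_0))$. Put $R=2/\gamma$, assumed rational, and $z=\min(z',Ry)$ componentwise. Then $|z'|\leq2R$ and $|z'-z|\leq R\eta'$. Hence $|f(z)-y|\leq(1+Rf'(2R))\eta'$.

The function $v\mapsto\ii(y\|v+\beta y)$ is $1/\beta$-Lipschitz on nonnegative signals, and it is at most $\beta$ at $v=y$. So $\Psi(z)\leq2\eps$ if $\eta$ is small. Start from $p^0=(y/2,\,1/2)$. Then $p^\star\leq2p^0$ and $\ii(p^\star\|p^0)\leq\log2$. By Proposition~\ref{prop:algo}(iii), a depth $T$ independent of $n$ gives divergence at most $5\eps$.

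For the last assertion, follow a single branch, drawing each shift from the distribution proportional to $\bar G=\sum_{i<d_1}y^{*i}$. A step multiplies each $p^t_j$ by at most $3$, so $z$ and all $x^t$ are bounded by $3^TRy$. Thus $G(z,x^t)$ is at most a constant times $\bar G$, and $|\bar G|\leq d_1$. By Proposition~\ref{prop:algo}(ii), until a node with $\Psi(x^t)\leq\Psi(z)+\eps$ is met, each step achieves \eqref{eq:gain} with probability bounded below independently of $n$. A bounded number of independent branches therefore suffices. Each takes $O(n\log n)$ operations with the fast Fourier transform. Finally, rescale $\eps$.
\end{proof}

\section{Hard examples}\label{sec:hard}

Throughout this section $f_1=0$, that is, $d_0\geq2$. We use ETH in the form that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$; see \cite{ipz}.

\begin{theorem}\label{thm:eth}
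There is an absolute constant $c$, and for every $f$ with $f_1=0$ there is $\tau(f)>0$, with
\[
\tau(z^d)=\tau_d=(d-1)\log\frac d{d-1},
\]
such that the following holds under ETH for every $0<\delta<\tau(f)/2$. No algorithm with running time $n^{\log n/(\log\log n)^c}$ finds $x\geq0$ with $\ii(x)\leq\tau(f)-\delta$ for all data with $\ii^\star\leq\delta$.
\end{theorem}

For the unconditional version, consider the polynomial inequalities
\begin{equation}\label{eq:system}
x_j\geq0,\qquad 1-\sum_ix_i\geq0,\qquad f(x)_j-(1-\delta)y_j\geq0,\qquad j=0,\dots,n.
\end{equation}
A solution has $\ii(x)\leq-\log(1-\delta)$. The \emph{sum-of-squares relaxation of degree $r$} is feasible if there is a linear functional $E$ on the polynomials of degree at most $r$ with $E1=1$ and $E(h^2g)\geq0$. Here $h$ is any polynomial and $g$ is any product, possibly empty, of left-hand sides of \eqref{eq:system}, subject to the degree bound.

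\begin{theorem}\label{thm:sos}
Let $f_1=0$ and $0<\delta<1$. There are $c'>0$ and, for infinitely many $n$, data with $\ii^\star\geq\tau(f)-\delta$ for which the relaxation of \eqref{eq:system} of degree $c'\log n/(\log\log n)^4$ is feasible. In particular, for $f(z)=z^d$ the supremum of $\ii^\star$ over all $n$ and $y$ equals $\tau_d$.
\end{theorem}

\subsection{Formulas and their encoding}

Call a formula with $K$ clauses \emph{regular} if each clause has three literals on distinct variables and each variable occurs in at most $\Delta$ clauses. Call it \emph{far} if every assignment violates at least $\gamma_0K$ clauses. The absolute constants $\Delta$ and $\gamma_0>0$ are chosen so that the following two known results hold.
\begin{enumerate}
\item[(D)] (Dinur \cite{dinur}, with the degree reduction of \cite{py}.) A 3-CNF formula with $N$ clauses can be transformed in polynomial time into a regular one with $K=O(N\log^{c_0}N)$ clauses, where $c_0$ is an absolute constant. The new formula is satisfiable if the old one is, and far otherwise.
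\item[(G)] (Grigoriev \cite{grig}, Schoenebeck \cite{schoe}.) For infinitely many $K$ there are a far regular formula and a linear functional $E_0$ on the functions of the assignment of degree up to $\Omega(K)$, with these properties within that degree: $E_01=1$, $E_0h^2\geq0$, and $E_0$ annihilates every multiple of the indicator that a given clause is violated.
\end{enumerate}
In (G) one takes a random formula of large constant density and deletes the small fraction of clauses that contain a variable with too many occurrences.

A real function of the assignment $s$ is \emph{local of size $m$} if, for some set of at most $m$ clauses, it depends only on their variables and is nonnegative whenever they are satisfied. Products of local functions are local, and their sizes add. We write $[q]=\{1,\dots,q\}$.

\begin{proposition}\label{prop:encode}
To a regular formula one can associate an integer $2\leq q=O(\sqrt K)$, a space $V=\ff_3^{D_0}$ with $\sqrt K\leq D_0=O(\sqrt K\log K)$, and real measures $\nu^s_{1,b},\nu^s_{2,b}$ on $V$, $b\in[q]$, whose values sum to one. They are rational, computable in time $|V|^{O(1)}$ for each $s$, and have the following properties.
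\begin{enumerate}
\item[(i)] The values of $\nu^s_{i,b}$ are local of size $\lceil\sqrt K\rceil$, for a set of clauses that depends only on $(i,b)$.
\item[(ii)] $\kappa_{bb'}=\nu^s_{1,b}*\nu^s_{2,b'}$ is a probability measure that does not depend on $s$.
\item[(iii)] Put $\kappa(b,b',z)=q^{-2}\kappa_{bb'}(z)$. For each $C\geq1$ there is $C'$, depending only on $C$, such that the following holds if the formula is far and $k\geq C'\log q$. Let $(b,z)$ and $(b',z')$ be independent random elements of $[q]^k\times V^k$, and let $T$ be an event with
\[
P\big(T,\ (b,b',z+z')=\omega\big)\leq C\,\kappa^{\otimes k}(\omega)\qquad\text{for all }\omega.
\]
Then $P(T)\leq1/C$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Construction of the data}

We choose a small constant $\eta$ depending on $f$ and $\delta$, then a large constant $A$, and then $k=O(\log K)$ as a large multiple of $\log q$. Identify $[q]^k$ with a set of nonzero elements of an $\ff_3$-space $H$ of dimension $O(k\log q)$. Let
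\[
\Gamma=H^A\times\prod_{L\subset[A],\ \#L=d_0}V^k\ \cong\ \ff_3^D,\qquad D=O(\sqrt K\log^2K).
\]
The $A$ copies of $H$ are called \emph{slots}. For $a\in[A]$ and $b\in[q]^k$ let $\pi^s_{a,b}$ be the following product measure on $\Gamma$. Slot $a$ contains $b$ and the other slots are zero. The factor in component $L$ is
\[
\begin{cases}
\bigotimes_{r=1}^k\nu^s_{1,b_r}&\text{if }a=\min L,\\
\bigotimes_{r=1}^k\nu^s_{2,b_r}&\text{if }a=\max L,\\
\text{the point mass at }0&\text{for the other }a\in L,\\
\text{uniform}&\text{if }a\notin L.
\end{cases}
\]
Consider $\pi^s_{a_1,b^1}*\dots*\pi^s_{a_d,b^d}$ with $d\geq d_0$ and distinct $a_i$. Its component $L$ is uniform unless $L=\{a_1,\dots,a_d\}$. In that case it is $\bigotimes_r\kappa_{b_rb'_r}$, where $b$ and $b'$ are the contents of the slots $\min L$ and $\max L$. So this convolution is a probability measure independent of $s$. Let $\kappa_d$ be its average over distinct $a_i$ and arbitrary $b^i$. Under $\kappa_d$ exactly $d$ slots are nonzero.

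We now pass to the integers. Put $M=AD$, $Q=3d_1(d_1+1)M$ and $n=d_1Q^D$. Then
\begin{equation}\label{eq:size}
\sqrt K\leq\log n=O(\sqrt K\log^3K).
\end{equation}
For $g\in\Gamma$, written with coordinates in $\{0,1,2\}$, and an integer vector $m$, let
\[
\iota(g,m)=\sum_{i=1}^D(g_i+3m_i)Q^{i-1}.
\]
Let $u_M$ be uniform on $\{0,\dots,M-1\}$, and let $x^s_{a,b}$ be the image of $\pi^s_{a,b}\otimes u_M^{\otimes D}$ under $\iota$. Let $x^s$ be the average of these signals over $a$ and $b$. Its entries sum to one.

Put $\mu_d(m)=\min_{0\leq j<d}u_M^{*d}(m-j)$. A shift by $j$ changes $u_M^{*d}$ by at most $j/M$ in total variation, so $|\mu_d|\geq1-d^2/M$. Let $y^d$ be the image of $\kappa_d\otimes(\mu_d/|\mu_d|)^{\otimes D}$ under $\iota$. The data are
\[
y=\sum_df_d\,y^d.
\]
They are rational, do not depend on $s$, and are computable in time $n^{O(1)}$.

\begin{lemma}\label{lem:complete}
If $A\geq2d_1^2/\delta$, every entry of $x^s$ and of $f(x^s)-(1-\delta)y$ is a sum of local functions of size $O(\sqrt K\log K)$. In particular, $x^s$ solves \eqref{eq:system} if $s$ satisfies the formula.
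\end{lemma}

\begin{proof}
Each $\pi^s_{a,b}$ involves $O(k\sqrt K)$ clauses, which proves the claim for $x^s$. Expand $(x^s)^{*d}$ as the average of the terms $x^s_{a_1,b^1}*\dots*x^s_{a_d,b^d}$. All of them have local entries.

Take a term with distinct $a_i$, and suppose that $s$ satisfies the clauses involved in it. We have
\[
\sum_{i=1}^d\iota(g^i,m^i)=\iota\Big(\sum_ig^i,\ j+\sum_im^i\Big),
\]
where the first sum on the right is taken in $\Gamma$, and $j\in\{0,\dots,d-1\}^D$ depends only on the $g^i$. So the term dominates the image of $(\pi^s_{a_1,b^1}*\dots*\pi^s_{a_d,b^d})\otimes\mu_d^{\otimes D}$, which does not depend on $s$. The difference therefore has local entries.

Both $|\mu_d|^D$ and the proportion of terms with distinct $a_i$ are at least $1-d^2/A$. Hence the dominated parts contribute at least $(1-\delta)y^d$ to the average. Multiply by $f_d$ and sum over $d$.
\end{proof}

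\subsection{Signals that fit the data of a far formula}

Let $\Sigma\subset[0,Q^D)$ be the support of $y$. For $j\in\Sigma$ let $g(j)\in\Gamma$ be its vector of base $Q$ digits modulo $3$. Let $m(j)\in[d_0,d_1]$ be the number of nonzero slots of $g(j)$. The image of $y$ under $g$ is $\bar\kappa=\sum_df_d\kappa_d$. Points of $\Sigma$ have digits below $3d_1M$, so $d_1+1$ of them can be added without carries. Thus, for points of $\Sigma$ and $r\leq d_1+1$,
\begin{equation}\label{eq:freiman}
j_1+\dots+j_r=j'_1+\dots+j'_r\quad\Longrightarrow\quad\sum_ig(j_i)=\sum_ig(j'_i).
\end{equation}
The next lemma assigns to each sample of an arbitrary signal a number of slots for which it is responsible.

\begin{lemma}\label{lem:weights}
Let the formula be far, and let $U_1,U_2,\dots$ be independent with any common law $p$ on the integers. There are a set $S\subset\Sigma$ with $y(S)\geq1-2\eta$ and a function $w:\mathbb Z\to\{0,1,2,\dots\}$ such that, with $Z_d=U_1+\dots+U_d$,
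\begin{align}
P\big(Z_d\in S,\ w(U_1)+\dots+w(U_d)\neq m(Z_d)\big)&\leq C\eta,\qquad d_0\leq d\leq d_1,\label{eq:w1}\\
P\big(Z_{d_0}\in S,\ w(U_1)=\dots=w(U_{d_0})=1\big)&\leq C\eta.\label{eq:w2}
\end{align}
The constant $C$ depends only on $d_1$.
\end{lemma}

\begin{proof}
Begin with no integer covered. As long as there is an integer $v$ such that the uncovered $u$ with $u+v\in\Sigma$ have $p$-mass larger than $\eta$, declare them covered, and put $v(u)=v$ and $\phi(u)=g(u+v)$. At most $1/\eta$ values of $v$ are used. Put $\phi(u)=0$ for the remaining $u$. Conditioning on the other summands shows that
\[
P(Z_d\in\Sigma,\ U_i\text{ uncovered})\leq\eta\qquad\text{for }i\leq d.
\]

For covered $u_1,\dots,u_d$ with sum in $\Sigma$, call $\sum_i\phi(u_i)-g(\sum_iu_i)$ the \emph{defect}. It depends only on $(v(u_1),\dots,v(u_d))$. Indeed, if $(u'_i)$ is another such tuple with the same values $v_i$, apply \eqref{eq:freiman} to
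\[
\sum_i(u_i+v_i)+\Big(\sum_iu'_i\Big)=\sum_i(u'_i+v_i)+\Big(\sum_iu_i\Big).
\]
So there are at most $d_1\eta^{-d_1}$ defects, each with at most $d_1(d_1+1)$ nonzero slots.

Call a slot \emph{popular} if it is nonzero in some defect, or if it is nonzero in $\phi(U_1)$ with probability larger than $\eta$. At most $d_1/\eta$ slots are of the second kind. The number of popular slots is thus bounded independently of $A$. Let $N(u)$ be the set of nonzero slots of $\phi(u)$ that are not popular, and put $w(u)=\#N(u)$.

Let $\Lambda(g')=P(Z_{d_0}\in\Sigma,\ g(Z_{d_0})=g')$. Define $S$ as the set of $j\in\Sigma$ such that $g(j)$ vanishes in all popular slots and
\begin{equation}\label{eq:dom}
\Lambda(g(j))\leq\bar\kappa(g(j))/\eta.
\end{equation}
Under $\bar\kappa$ a given slot is nonzero with probability at most $d_1/A$. So the first condition removes $y$-mass at most $\eta$ when $A$ is large. The second removes at most $\eta$ too, since $\Lambda$ has mass at most one.

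Call $(U_1,\dots,U_d)$ \emph{clean} if $Z_d\in S$, all $U_i$ are covered, and the sets $N(U_i)$ are disjoint. Two of these sets meet with probability at most $d_1\eta$. Hence, with probability at least $1-C\eta$, the tuple is clean or $Z_d\notin S$. For a clean tuple, $g(Z_d)$ is zero in the popular slots and equals $\sum_i\phi(U_i)$ in the others. Its set of nonzero slots is therefore the disjoint union of the $N(U_i)$. This proves \eqref{eq:w1}.

For \eqref{eq:w2}, fix distinct slots $a_1,\dots,a_{d_0}$ and values $v_1,\dots,v_{d_0}$. There are at most $(A/\eta)^{d_0}$ choices. Let $T$ be the event that $(U_1,\dots,U_{d_0})$ is clean, with $N(U_i)=\{a_i\}$ and $v(U_i)=v_i$ for all $i$. Put $L=\{a_1,\dots,a_{d_0}\}$, and assume by symmetry that $a_1=\min L$ and $a_2=\max L$.

On $T$, the content $b$ of slot $a_1$ of $g(Z_{d_0})$ is a function of $U_1$, and the content $b'$ of slot $a_2$ is a function of $U_2$. The defect is constant on $T$. So component $L$ of $g(Z_{d_0})$ has the form $z+z'$, with $z$ a function of $U_1$ and $z'$ a function of $U_2,\dots,U_{d_0}$. Extend these functions arbitrarily to all values of their arguments. Then $(b,z)$ and $(b',z')$ are independent. By \eqref{eq:dom} and the definition of $\kappa_{d_0}$,
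\[
P\big(T,\ (b,b',z+z')=\omega\big)\leq\eta^{-1}\kappa^{\otimes k}(\omega).
\]
Proposition~\ref{prop:encode}(iii), with the constant $\eta^{-1}(A/\eta)^{d_0}$, gives $P(T)\leq\eta(\eta/A)^{d_0}$. This is what determines $k$. Summing over the choices proves \eqref{eq:w2}.
\end{proof}

The value of $\tau_d$ comes from the following inequality, which is of the Poisson type studied in \cite{fks}.

\begin{lemma}\label{lem:anti}
If $d\geq2$ and $w_1,\dots,w_d$ are i.i.d.\ nonnegative integer random variables, then
\[
P(w_1+\dots+w_d=d,\ \text{not all }w_i=1)\leq(1-1/d)^{d-1}.
\]
\end{lemma}

\begin{proof}
Let $a=P(w_1>0)$, which we may assume positive. Let $(R_m)$ be a random walk from $0$ whose steps have the law of $w_1$ given $w_1>0$. Conditioning on the number of positive terms, the probability equals
\[
\sum_{m=1}^{d-1}\binom dm a^m(1-a)^{d-m}P(R_m=d).
\]
The walk increases strictly, so the events $\{R_m=d\}$ are disjoint. The sum is therefore at most the largest binomial factor. That factor is maximal at $a=m/d$, where it equals $r_mr_{d-m}/r_d$ with $r_m=m^m/m!$. The ratio $r_{m+1}/r_m=(1+1/m)^m$ increases. Hence $r_mr_{d-m}$ is log-convex in $m$, and its maximum is at $m=1$ or $m=d-1$. Both give $(1-1/d)^{d-1}$.
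\end{proof}

\begin{proposition}\label{prop:sound}
There is $\tau(f)\in(0,1]$, depending only on $f$ and equal to $\tau_d$ for $f(z)=z^d$, such that $\ii^\star\geq\tau(f)-\delta$ whenever the formula is far and $\eta$ is small enough.
\end{proposition}

\begin{proof}
Deleting the entries of $x$ beyond $Q^D$ leaves $f(x)$ unchanged on $\Sigma$, so it does not increase $\ii(x)$. We may thus take $x=\lambda p$, with $p$ a probability vector on $[0,Q^D]$. Then nothing is truncated and $|f(x)|=f(\lambda)$. Apply Lemma~\ref{lem:weights} to $p$.

Let $f(z)=z^d$. By \eqref{eq:w1}, \eqref{eq:w2} and Lemma~\ref{lem:anti},
\[
p^{*d}(S)\leq(1-1/d)^{d-1}+2C\eta.
\]
Write $h_2$ for the binary entropy. By \eqref{eq:scale} and data processing,
\[
\ii(x)\geq\ii(y\|p^{*d})\geq-y(S)\log p^{*d}(S)-h_2(y(S)).
\]
This is at least $\tau_d-\delta$ for small $\eta$.

For general $f$ put $\alpha_0=f_{d_0}/(2f'(2))$ and $\theta_0=\frac14\min(f_{d_0},f(\alpha_0))$. Suppose that $|f(x)-y|\leq\theta_0$. Then $\lambda\leq2$, so the tuples in the events of \eqref{eq:w1} and \eqref{eq:w2} have total $\bw$-mass $O(\eta)$. Discard them, and let $\alpha$ be the $x$-mass of $\{w=0\}$.

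The set $\{j\in S:m(j)=d_0\}$ has $y$-mass at least $f_{d_0}-2\eta$. A remaining tuple with its sum in this set has at least $d_0$ entries, whose weights add up to $d_0$ and are not all one. It therefore has an entry of weight zero. This gives
\[
\alpha f'(2)\geq f_{d_0}-\theta_0-O(\eta),
\]
so that $\alpha\geq\alpha_0$ for small $\eta$. On the other hand, the remaining tuples with all weights zero have their sums outside $S$. Hence $f(\alpha)\leq\theta_0+O(\eta)$, which contradicts $f(\alpha_0)\geq4\theta_0$. Thus $|f(x)-y|>\theta_0$. By \eqref{eq:scale} and Pinsker's inequality, $\ii(x)$ exceeds a positive constant depending only on $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Given a formula with $N$ clauses, apply (D) and construct $y$ with $\delta/2$ in place of $\delta$. If the formula is satisfiable, Lemma~\ref{lem:complete} gives $\ii^\star\leq-\log(1-\delta/2)\leq\delta$. Otherwise Proposition~\ref{prop:sound} gives $\ii^\star\geq\tau(f)-\delta/2$. We can therefore decide satisfiability by running the supposed algorithm for its allotted time and evaluating the divergence of its output within $\delta/8$.

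Take $c=c_0+7$. By \eqref{eq:size}, the logarithm of the total time is
\[
O\Big(\log n+\frac{\log^2n}{(\log\log n)^c}\Big)=O\Big(\frac{K}{\log^{c_0+1}K}\Big)=o(N),
\]
contrary to ETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Construct $y$ from a formula given by (G). Proposition~\ref{prop:sound} bounds $\ii^\star$ from below. Define $Eh=E_0[h(x^s)]$. By Lemma~\ref{lem:complete}, a product of at most $r$ left-hand sides of \eqref{eq:system}, evaluated at $x^s$, is a sum of local functions $g$ of size $O(r\sqrt K\log K)$.

For such a $g$, let $\chi$ be the indicator that its clauses are satisfied. Then $g\chi$ is nonnegative, so it is the square of a function of the same variables. Moreover $g(1-\chi)$ is a sum of multiples of indicators of violated clauses. Hence $E_0[h(x^s)^2g]\geq0$, provided the degrees, which are $O(r\sqrt K\log K)$, stay within the range of $E_0$. This allows $r=\Omega(\sqrt K/\log K)$, which is $\Omega(\log n/(\log\log n)^4)$ by \eqref{eq:size}. The last assertion follows with Proposition~\ref{prop:formula}.
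\end{proof}

\begin{remark}
Theorem~\ref{thm:eth} remains true for strictly positive data. Let $u$ be uniform on $\{0,\dots,n\}$, and replace $y$ by $y'=(1-\beta)y+\beta u$, with $\beta=\sigma f'(\sigma)$ and $\sigma$ a small constant. In the satisfiable case, $x=x^s+\sigma(e_0+u)$ has $f(x)\geq(1-\delta)y'$ and $|f(x)|\leq f(1+2\sigma)$. In the far case, use $\ii(y'\|v)\geq(1-\beta)\ii(y\|v)-h_2(\beta)$.
\end{remark}

\section{Conclusion}

For every fixed positive convolution polynomial, the synchronous approximation problem can be solved globally to any fixed accuracy in quasi-polynomial time. Under ETH, nearly exact data can always be fitted in polynomial time precisely when the polynomial has a linear term. Under the same hypothesis, the best polynomial-time guarantee for roots of order $d$ is $(d-1)\log\frac d{d-1}$.

The lower bounds concern the worst case, and the constants in the algorithms are too large for direct numerical use. We have not determined the exact threshold for polynomials without linear term other than the pure powers.

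\begin{appendices}

\section{Proof of Proposition~\ref{prop:encode}}\label{app}

\subsection{The measures}

Attach to each clause two \emph{items}, called its test and its guard. Two items are \emph{adjacent} if their clauses share a variable. Each item is adjacent to itself and has at most $6\Delta$ neighbours. Let $B=\lceil\sqrt K\rceil$. If each item is in conflict with at most $m$ others, greedy assignment splits the items into at most $m+2B+1$ conflict-free blocks of size at most $B$.

We apply this twice. For the first partition, two items conflict if they have a common neighbour. For the second, they conflict if they have neighbours in a common block of the first partition. After adding empty blocks, both partitions have $q=O(B)$ blocks, with $q\geq2$. Distinct items in one block share no variable. Between a block of the first partition and a block of the second there is at most one adjacent pair.

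Identify the variables with distinct elements $v$ of a field of characteristic $3$ and size $O(K)$. Writing $(1,v,\dots,v^{6B-1})$ in coordinates over $\ff_3$ gives a linear form $\chi_v$ on $V=\ff_3^{D_0}$, with $6B\leq D_0=O(B\log K)$. By the Vandermonde determinant, any $6B$ of these forms are linearly independent.

Assignments take values $s_v=\pm1$. In a given clause let $\epsilon_v=\pm1$ be the sign of the literal on $v$, so that the literal is true when $\epsilon_vs_v=1$. Put
\[
\psi_v(z)=2\epsilon_vs_v\cos(2\pi\chi_v(z)/3).
\]
The test and the guard of the clause carry the factors
\[
1+\frac15\sum_v\psi_v(z)\qquad\text{and}\qquad1+\frac1{20}\sum_{\#J\geq2}\ \prod_{v\in J}\psi_v(z),
\]
where $v$ runs over the three variables and $J$ over sets of them. Let $\nu^s_{i,b}(z)$ be $|V|^{-1}$ times the product of the factors in block $b$ of partition $i$. These values sum to one, since for uniform $z$ the $\psi_v(z)$ in a block are independent and centred.

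A guard factor is always nonnegative, because $|\psi_v|\leq2$. A true literal has $\psi_v\geq-1$, so the test factor of a satisfied clause is nonnegative. This proves (i).

Let $\omega=\exp(2\pi\mathrm i/3)$, and write $\widehat\nu(\xi)=\sum_z\nu(z)\omega^{\xi(z)}$ for a linear form $\xi$. The coefficient $\widehat\nu^s_{i,b}(\xi)$ vanishes unless $\xi=\sum_v\xi_v\chi_v$, with $v$ ranging over the variables of the block. In that case it depends on $s$ only through the factor $\prod_{\xi_v\neq0}s_v$. If $\xi$ has such a representation in two blocks, the representations coincide by linear independence, and the two factors cancel. So $\kappa_{bb'}$ does not depend on $s$.

The clauses of the two blocks have disjoint variables, apart from at most one pair. Some $s$ therefore satisfies all of them, and $\kappa_{bb'}\geq0$. This proves (ii).

\subsection{A single copy}

Let $L_{bb'}z$ list the values $\chi_v(z)$ for the at most three variables common to block $b$ of the first partition and block $b'$ of the second. Call $(b,b',L_{bb'}z)$ the \emph{view} of $(b,b',z)$.

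\begin{lemma}\label{lem:single}
There is an absolute constant $\zeta_0>0$ with the following property. Let the formula be far, and let $(b,z)$ and $(b',z')$ be independent random elements of $[q]\times V$. Then the law of the view of $(b,b',z+z')$ has $\ell_1$ distance at least $\zeta_0$ from the law of the view under $\kappa$.
\end{lemma}

\begin{proof}
Suppose the distance is at most $\zeta^2$, with $\zeta$ small. The laws of $b$ and $b'$ are within $\zeta^2$ of uniform. Make them uniform, keeping the conditional laws of $z$ and $z'$, which we choose arbitrarily where undefined. The distance is now at most $3\zeta^2$.

There are then at most $3\zeta q^2=O(\zeta K)$ pairs $(b,b')$ for which the two conditional laws of the view differ by more than $\zeta$. Call a variable \emph{good} if it is not common to the blocks of such a pair, and a clause good if its variables are. All but $O(\zeta K)$ clauses are good. We shall satisfy all good clauses, which is a contradiction for small $\zeta$.

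For an item $I$, let $p_{1,I}$ be the conditional law of $z$ given that $b$ is the block containing $I$. Define $p_{2,I}$ from $(b',z')$ in the same way, and let $\nu^s_{i,I}$ be the measure of the corresponding block. If $\xi$ is a combination of the forms of good variables common to $I$ and $I'$, then
\begin{equation}\label{eq:product}
\widehat p_{1,I}(\xi)\,\widehat p_{2,I'}(\xi)=\widehat\nu^s_{1,I}(\xi)\,\widehat\nu^s_{2,I'}(\xi)+O(\zeta).
\end{equation}

Let $v$ be good. For a test $I$ containing $v$ with sign $\epsilon_v$, put $m_i(I)=5\epsilon_v\widehat p_{i,I}(\chi_v)$. Then $|m_i(I)|\leq5$, and $m_1(I)m_2(I')=1+O(\zeta)$ for all such $I,I'$ by \eqref{eq:product}. So there is a complex number $\lambda_v\neq0$ with
\[
m_1(I)=\lambda_v+O(\zeta),\qquad m_2(I)=\lambda_v^{-1}+O(\zeta)
\]
for all these tests. Assign to $v$ the value $1$ if $\re\lambda_v^3\geq0$, and $-1$ otherwise.

Consider a good clause with test $I$ and guard $I'$. Let $\xi$ be a combination of its three forms that involves at least two of them. By \eqref{eq:product} for the pair $(I',I')$, both $|\widehat p_{i,I'}(\xi)|$ are at least $\frac1{400}-O(\zeta)$. The pairs $(I,I')$ and $(I',I)$ then give $\widehat p_{i,I}(\xi)=O(\zeta)$ for $i=1,2$. Since $p_{1,I}$ is nonnegative, Fourier inversion on $\ff_3^3$ yields
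\[
1+\frac25\sum_v\re(\epsilon_v\lambda_v\omega^{a_v})\geq-O(\zeta)\qquad\text{for all }(a_v)\in\ff_3^3.
\]
The same holds with $\lambda_v^{-1}$ in place of $\lambda_v$, by nonnegativity of $p_{2,I}$.

Suppose the clause is violated. Then $\re(\epsilon_v\lambda_v^{\pm1})^3\leq0$ for its three variables. For either exponent we can therefore choose $a_v$ so that the argument of $\epsilon_v\lambda_v^{\pm1}\omega^{a_v}$ is within $\pi/6$ of $\pi$. Adding the two resulting inequalities gives
\[
2+O(\zeta)\geq\frac{\sqrt3}5\sum_v\big(|\lambda_v|+|\lambda_v|^{-1}\big)\geq\frac{6\sqrt3}5.
\]
As $6\sqrt3>10$, this is false for small $\zeta$.
\end{proof}

\subsection{Many copies}

We prove (iii). Suppose that $P(T)>1/C$, and let $\widetilde P=P(\,\cdot\mid T)$, with expectation $\widetilde E$. Put $\theta=\zeta_0^2/25$. For $r\in[k]$ let
\[
X_r=(b_r,b'_r,z_r+z'_r),\qquad\Pi_r=\big(b_r,b'_r,L_{b_rb'_r}z_r,L_{b_rb'_r}z'_r\big).
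\]
The variable $\Pi_r$ takes at most $(27q)^2$ values and determines the view of $X_r$. For $J\subset[k]$, fixing the value of $\Pi_J=(\Pi_r)_{r\in J}$ imposes one condition on $(b,z)$ and a separate one on $(b',z')$. These two pairs therefore remain independent under $P$ given $\Pi_J$.

Since $\widetilde P\leq CP$, we have $\ii(\widetilde P_{\Pi_J}\|P_{\Pi_J})\leq\log C$ for every $J$. Starting from the empty set, add an index to $J$ as long as one can be found that raises this divergence by more than $\theta$. We end with $\#J\leq\theta^{-1}\log C$ and, by the chain rule,
\begin{equation}\label{eq:rep1}
\widetilde E\,\ii\big(\widetilde P_{\Pi_r|\Pi_J}\,\|\,P_{\Pi_r|\Pi_J}\big)\leq\theta\qquad\text{for all }r.
\end{equation}

The law of $X=(X_r)_r$ under $\widetilde P$ is at most $C^2\kappa^{\otimes k}$. Conditioning on $\Pi_J$ raises its divergence from $\kappa^{\otimes k}$, on average, by at most the entropy of $\Pi_J$. The divergence from a product measure is at least the sum of the marginal divergences. Hence
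\[
\sum_{r=1}^k\widetilde E\,\ii\big(\widetilde P_{X_r|\Pi_J}\,\|\,\kappa\big)\leq2\log C+2\,\#J\log(27q).
\]
If $k\geq C'\log q$ with $C'$ large, some term of this sum is at most $\theta$. Together with \eqref{eq:rep1}, this gives an index $r$ and a value of $\Pi_J$ at which both conditional divergences are at most $2\theta$.

Condition $P$ on this value. By Pinsker's inequality, used twice, the view of $X_r$ has a law within $4\sqrt\theta<\zeta_0$ of its law under $\kappa$. But $(b_r,z_r)$ and $(b'_r,z'_r)$ are still independent. This contradicts Lemma~\ref{lem:single}.\qed

\end{appendices}

\end{document}
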